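\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cp}{cap}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LP}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\numberwithin{equation}{section}

\begin{document}
\title{Plancherel-Rotach formulae for stable polynomials in several variables and products of random matrices with block variance profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract} We determine the oscillatory asymptotics of \(Q_n(\partial/n)P_n\), where the \(P_n\) are real stable polynomials and the \(Q_n\) are Laguerre-P\'olya functions in a fixed number of variables, with coefficients of arbitrary signs. If their normalized logarithmic gradients converge and couple all variables, and if the saddle point equations have exactly one solution in a certain product of half-planes, then this solution and its conjugate dominate. No global estimate has to be checked, because \(\log|P|\) turns out to be concave in the coordinates \((\Re z_j,|z_j|^2)\) for every stable \(P\). We deduce the asymptotics of the coefficients of large powers of any indecomposable real stable polynomial, in every rational direction interior to its Newton polytope. We also obtain a Plancherel-Rotach formula for the average characteristic polynomials of Hermitian products of a fixed number of independent random matrices with positive block variance profiles, valid at all but finitely many points of the limiting support. Finally, we prove a version of Gurvits' capacity bound for stable polynomials with complex coefficients, in which a coefficient is considered together with its neighbors.

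\section{Introduction}

The average characteristic polynomials of many random matrix models have only real zeros, and a basic problem is to describe their oscillations between these zeros. For \(Y^*Y\), where \(Y\) is a product of \(r\) Ginibre matrices, Neuschel \cite{N} solved this problem by a formula of Plancherel-Rotach type, which also led him to an elementary description of the Fuss-Catalan distribution. He writes the polynomial as an integral over an \(r\)-dimensional torus through two conjugate saddle points. Most of the work lies in showing that the integrand is largest exactly at these two points. Such inequalities have been verified by hand for particular families (see also \cite{Ap}, and \cite{NS} for a related model). They are the main obstacle to the multivariate method of saddle points: once the coefficients have mixed signs, no simple general rule tells which critical points contribute (see \cite{PWM}). In this paper we show that stability, the property which usually explains why the zeros are real, also provides such a rule.

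Let \(\HH\) and \(\HH_-\) be the open upper and lower half-planes. A polynomial in \(d\) variables is \emph{stable} if it has no zeros in \(\HH^d\), and \emph{real stable} if in addition its coefficients are real. The Laguerre-P\'olya class \(\LP\) consists of the nonzero locally uniform limits of real stable polynomials. It is closed under products and contains, for instance, the monomials, \(1-z_jz_k\), and \(\exp(-cz_jz_k)\) for \(c\ge0\). We fix \(d\) and study
\begin{equation}\label{R}
R_n(x)=Q_n(\partial/n)P_n(x),\qquad \partial=(\partial_1,\ldots,\partial_d),
\end{equation}
where the \(P_n\) are real stable polynomials and \(Q_n\in\LP\). Taylor coefficients of stable polynomials, matching polynomials and the mixed characteristic polynomials of \cite{MSS} are all of this form. We assume that
\begin{equation}\label{conv}
f_n=\tfrac1n\nabla\log P_n\to f\ \text{ on }\HH^d,\qquad g_n=\tfrac1n\nabla\log Q_n\to g\ \text{ on }\HH_-^d,
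\end{equation}
locally uniformly. We call \((f,g)\) \emph{coupled} if the graph on \(\{1,\ldots,d\}\) which joins \(j\) and \(k\) whenever \(\partial_kf_j\not\equiv0\) or \(\partial_kg_j\not\equiv0\) is connected. The saddle point equations are
\begin{equation}\label{SE}
\zeta=f(\xi),\qquad \xi=x+g(\zeta),\qquad (\xi,\zeta)\in\HH^d\times\HH_-^d .
\end{equation}
Our main result, Theorem \ref{PR}, states the following. If \((f,g)\) is coupled, \(x\in\RR^d\), and (\ref{SE}) has exactly one solution, then \(R_n(x)=2\Re\Psi_n(x)+O(|\Psi_n(x)|/n)\), where
\begin{equation}\label{Psi}
\Psi_n(x)=\frac{P_n(\xi_n)\,Q_n(\zeta_n)\,e^{-n(\xi_n-x)\cdot\zeta_n}}{\sqrt{\det\big(I-f_n'(\xi_n)g_n'(\zeta_n)\big)}}
\end{equation}
and \((\xi_n,\zeta_n)\) is the corresponding solution for \(f_n,g_n\). No explicit formula, recurrence or orthogonality is needed. The reason is Theorem \ref{Conc}: for every stable polynomial \(P\),
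\[\log|P(z)|\ \text{ is a concave function of }\ (\Re z_1,\ldots,\Re z_d,|z_1|^2,\ldots,|z_d|^2),\qquad z\in\HH^d .\]
On a suitable contour, a critical point is therefore automatically a global maximum.

In two settings we carry the analysis through without assuming anything about the saddle points. Theorem \ref{Pow} treats the coefficient of \(z^{n\alpha}\) in \(p^n\), where \(p\) is real stable and does not factor over disjoint sets of variables, and \(\alpha\) is a rational interior point of its Newton polytope. Either two nondegenerate conjugate saddle points dominate, or a single real one does, and a real one is of Gaussian, Airy or Pearcey type. Theorem \ref{Prod} treats products of a fixed number of independent matrices whose independent centered entries have positive variances, constant on a fixed number of macroscopic blocks. It gives the Plancherel-Rotach formula on the whole limiting support except for finitely many points, and it expresses the distribution function of the zeros through the saddle point. One block per factor is the setting of \cite{N}. Finally, Theorem \ref{Cap} is a non-asymptotic counterpart. It shows that Cauchy's estimate for the coefficient of \(z^\kappa\) in a stable polynomial (all \(\kappa_j\ge1\)) is sharp up to the factor \(\prod_j27\kappa_j\), once the neighboring coefficients are taken into account.

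The closest general result known to us is due to Campbell and Jalowy \cite[Theorem 2.7]{CJ}, who prove a formula of this type for Appell polynomials, that is, for \(d=1\) and a monomial \(P_n\). They also allow \(Q_n\) to have zeros near the real axis, which we do not. For nonnegative coefficients, where nothing oscillates, Gurvits \cite{G1,G2} and Anari and Oveis Gharan \cite{AO} bound coefficients and pairings \(Q(\partial)P(0)\) by capacities. Our proof of Theorem \ref{Cap} follows Gurvits' scheme of taking one derivative at a time. Gaussian bounds for stable polynomials go back to Sz\'asz \cite{Sz}, with multivariate versions in \cite{BB1,K}. Inequality (\ref{Sz}) below is a bound of this kind centered at a point of \(\HH^d\), and its exact constants are essential for us. Reflection of coordinates and determinantal representations are also used by Knese \cite{K}. The list of degenerations in Theorem \ref{Pow}, and the use of the Perron-Frobenius theorem there, parallel the classification of edges and cusps by Ajanki, Erd\H{o}s and Kr\"uger \cite{AEK}.

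\section{Auxiliary Results}

Products, quotients and exponentials of vectors are taken coordinatewise, \(z\cdot w=\sum z_jw_j\), \(y_j=\Im z_j\), and \(\overline{\HH}\) is the closed upper half-plane. For the function \(F\) under discussion we write \(L_j=\partial_j\log F\) and \(L_{jk}=\partial_j\partial_k\log F\). The point \(z^K\) arises from \(z\) by conjugating the coordinates with index in \(K\), and \(w^\uparrow\) has the coordinates \(\Re w_j+i|\Im w_j|\).

Differentiation, specialization of a variable to a value in \(\overline\HH\), and the operators \(1-c\,\partial_j\partial_k\) with \(c\ge0\) map stable polynomials to stable polynomials or to zero (see \cite{W} and \cite[Section 2.1]{AO}). Functions in \(\LP\) have no zeros in \(\HH^d\) by Hurwitz' theorem. We often use that a holomorphic function with values in a closed half-plane is constant if it takes a boundary value. We also need two deeper results.

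\begin{theorem}[\cite{HV}, in the form given in \cite{BB2}]\label{HV}
Every real stable polynomial in two variables can be written as \(\pm\det(\sigma A+\tau B+C)\) with real symmetric matrices \(A,B,C\), where \(A\) and \(B\) are positive semidefinite.
\end{theorem}

\begin{theorem}[Vigu\'e \cite{V1,V2}]\label{Vig}
Let \(T\) be a holomorphic self-map of a bounded convex domain in \(\CC^d\) which has a fixed point. Then the set of fixed points is a connected complex submanifold and the image of a holomorphic retraction of the domain. Its tangent space at \(a\) is \(\ker(I-T'(a))\).
\end{theorem}

The latter theorem applies to \(\HH^d\), which is biholomorphic to the polydisc. The next result takes the place of the inequality proved by hand in \cite{N}.

\begin{theorem}[Concavity]\label{Conc}
Let \(F\) be a stable polynomial or let \(F\in\LP\). For \(z\in\HH^d\) and \(v,w\in\CC^d\) we have \(\Im L_j(z)\le0\), \(|F(w)|\le|F(w^\uparrow)|\), and
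\begin{equation}\label{Hess}
\Big|\sum_{j,k}L_{jk}(z)v_jv_k\Big|\le\sum_j\frac{|\Im L_j(z)|}{y_j}|v_j|^2 .
\end{equation}
In the coordinates \(u_j=\Re z_j\), \(t_j=|z_j|^2\), which identify \(\HH^d\) with the convex set \(\{t_j>u_j^2 \text{ for all } j\}\), the function \(\log|F|\) is concave. Moreover,
\begin{equation}\label{Sz}
\log\Big|\frac{F(w)}{F(z)}\Big|\le\sum_j\Big(\Re\big[(w_j-z_j)L_j(z)\big]+\frac{|\Im L_j(z)|}{2y_j}|w_j-z_j|^2\Big).
\end{equation}
\end{theorem}

\begin{proof}
All statements pass to limits, so let \(F\) be a polynomial. As a function of \(z_j\) alone it has no zeros in \(\HH\), whence \(\Im L_j\le0\). For any index set \(K\), replace \(z_k\) by \(u_k+\tau y_k\) for \(k\in K\). The resulting polynomial in \(\tau\) has no zeros in \(\HH\), so its modulus at \(-i\) is at most its modulus at \(i\). Thus \(|F(z^K)|\le|F(z)|\), and \(|F(w)|\le|F(w^\uparrow)|\) follows by continuity.

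For any angles \(\theta_k\) there are real M\"obius automorphisms \(\psi_k\) of \(\HH\) with
\begin{equation}\label{Mob}
\psi_k(i)=z_k,\qquad\psi_k'(i)=y_ke^{i\theta_k}.
\end{equation}
Apply the Schwarz-Pick lemma to \(-L_j(\psi_1(\tau),\ldots,\psi_d(\tau))\) and maximize over the angles. This gives \(\sum_ky_k|L_{jk}|\le|\Im L_j|\). Since \(L_{jk}=L_{kj}\) and \(2|v_jv_k|\le|v_j|^2y_k/y_j+|v_k|^2y_j/y_k\), we obtain (\ref{Hess}).

Now let \((u,t)\) move with constant velocity. Differentiating \(t_j=u_j^2+y_j^2\) twice gives \(z_j''=iy_j''=-i|z_j'|^2/y_j\). Hence, by (\ref{Hess}),
\[(\log|F|)''=\Re\sum_{j,k}L_{jk}z_j'z_k'-\sum_j\frac{|\Im L_j|}{y_j}|z_j'|^2\le0 .\]
Finally, expand the right-hand side of (\ref{Sz}). The terms linear in \(\Im w_j\) cancel, so it is an affine function of \((\Re w_j,|w_j|^2)_j\). It agrees with the left-hand side to first order at \(w=z\). Concavity gives (\ref{Sz}) on \(\overline\HH^d\), and \(|F(w)|\le|F(w^\uparrow)|\) gives it everywhere.
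\end{proof}

Conjugating only some of the coordinates causes a definite loss. This is why two saddle points contribute and not \(2^d\).

\begin{lemma}\label{Refl}
Let \(F\in\LP\), \(z\in\HH^d\), \(j\notin K\) and \(k\in K\). Then
\begin{equation}\label{loss}
\log|F(z^K)/F(z)|\le-2y_jy_k|L_{jk}(z)| .
\end{equation}
If \(F_n\in\LP\), \(\frac1n\nabla\log F_n\to f\) locally uniformly on \(\HH^d\), and \(\partial_kf_j\not\equiv0\), then on each compact subset of \(\HH^d\) we have \(|F_n(z^K)|\le e^{-cn}|F_n(z)|\) for some \(c>0\) and all large \(n\).
\end{lemma}

\begin{proof}
For (\ref{loss}) we may assume that \(F\) is a polynomial. With the maps (\ref{Mob}), substitute \(\psi_l(\sigma)\) for the variables with \(l\notin K\) and \(\psi_l(\tau)\) for those with \(l\in K\), and clear the real linear denominators. We get a real stable polynomial \(p(\sigma,\tau)\) with
\[\Big|\frac{p(i,-i)}{p(i,i)}\Big|=\Big|\frac{F(z^K)}{F(z)}\Big|,\qquad
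\partial_\sigma\partial_\tau\log p(i,i)=\sum_{l\notin K,\,m\in K}y_ly_mL_{lm}(z)e^{i(\theta_l+\theta_m)} .\]
A trigonometric polynomial has maximum modulus at least as large as each coefficient. So we can choose the angles such that the sum has modulus at least \(y_jy_k|L_{jk}(z)|\).

Represent \(p\) as in Theorem \ref{HV}. Put \(G=(C+iA+iB)^{-1}\), \(U=(A^{1/2}\ \ B^{1/2})\) and \(N=A^{1/2}GB^{1/2}\). From \(G-G^*=-2iG^*UU^TG\) it follows that \(S=I-2iU^TGU\) is unitary. Its blocks satisfy \(S_{12}=-2iN\) and \(\det S_{22}=p(i,-i)/p(i,i)\). Therefore
\[\log|\det S_{22}|=\tfrac12\log\det(I-4N^*N)\le-2\tr N^*N\le-2|\tr NN^T| .\]
As \(G\) is symmetric, \(\tr NN^T=\tr AGBG=-\partial_\sigma\partial_\tau\log p(i,i)\). This proves (\ref{loss}).

The function \(\frac1n\log|F_n(z^K)/F_n(z)|\) is subharmonic on \(\HH^d\subset\RR^{2d}\). By (\ref{loss}), its value at \(z\) is at most \(o(1)\) plus the mean of \(-2y_jy_k|\partial_kf_j|\) over a ball of small fixed radius around \(z\). This mean is negative and continuous in \(z\), which proves the second statement.
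\end{proof}

For a polynomial \(F\neq0\) and \(s\in\RR^d\) let \(M_F(s)\) be the maximum of \(\log|F|\) on the torus \(\mathbb T_s=\{|z_j|=e^{s_j}\text{ for all }j\}\). By Hadamard's three circles theorem, \(M_F\) is convex.

\begin{lemma}\label{Tor}
Let \(F\) be a stable polynomial. Then \(M_F\) is differentiable, and \(\beta=\nabla M_F(s)\) satisfies \(\beta_j\ge0\) and
\begin{equation}\label{up}
M_F(s+h)\le M_F(s)+\tfrac12\sum_j\beta_j(e^{2h_j}-1),\qquad h\in\RR^d .
\end{equation}
The maximum on \(\mathbb T_s\) is attained in \(\overline\HH^d\), and every maximizer \(\omega\) satisfies \(\omega_jL_j(\omega)=\beta_j\). Conversely, if \(\omega\in\HH^d\) and all \(\omega_jL_j(\omega)\) are real, then \(\omega\) maximizes \(|F|\) on its torus.
\end{lemma}

\begin{proof}
By Theorem \ref{Conc} the maximum is attained in \(\overline\HH^d\), and it is the maximum over \(u\) of a function concave in \((u,t)\). So \(M_F\) is concave in \(t=e^{2s}\), and a supporting hyperplane gives (\ref{up}) for some vector \(\beta\). A convex function touched from above by a smooth one is differentiable at the point of contact, so \(\beta=\nabla M_F(s)\). The maximum principle gives \(\beta_j\ge0\). At a maximizer \(\omega\), the function \(\log|F(\omega e^h)|\) touches \(M_F(s+h)\) from below, so \(\Re(\omega_jL_j)=\beta_j\). The angular derivatives vanish, so \(\Im(\omega_jL_j)=0\). In the converse statement, \(\omega\) is a critical point of the concave function \(u\mapsto\log|F|\) with \(t\) fixed.
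\end{proof}

We call a polynomial \emph{indecomposable} if it cannot be written as \(p_1(z_J)p_2(z_K)\) for a partition of \(\{1,\ldots,d\}\) into nonempty sets \(J,K\). Equivalently, for each such partition \(L_{jk}\not\equiv0\) for some \(j\in J\), \(k\in K\).

\begin{lemma}\label{Hopf}
Let \(p\) be real stable and indecomposable, let \(J,K\) be such a partition, and let \(p(\omega)\ne0\).
\begin{enumerate}
\item[(a)] If \(\omega\in\RR^d\), then all \(L_{jk}(\omega)\le0\), and \(L_{jk}(\omega)<0\) for some \(j\in J\), \(k\in K\).
\item[(b)] If \(\omega_J\) is real and \(\omega_K\in\HH^K\), then \(L_j(\omega)\notin\RR\) for some \(j\in J\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(h\) be a real rational function, holomorphic with \(\Im h\le0\) on a product of upper half-planes and regular at a real point \(a\). For a vector \(v\) with positive entries, \(h(a+\tau v)\) is either constant or has a negative derivative at \(\tau=0\). In the first case \(h\) takes a real value at an interior point and is constant. So all partial derivatives of \(h\) at \(a\) are nonpositive, and \(h\) is constant if they all vanish. In particular \(L_{jk}(\omega)\le0\) in (a).

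If the remaining claim in (a) or the claim in (b) fails, then \(L_j(\omega_J,\cdot)\) is constant for every \(j\in J\). Hence, for \(k\in K\) and real \(v\) with \(p(\omega_J,v)\ne0\), the function \(L_k(\cdot,v)\) has zero gradient at \(\omega_J\) and is constant. Thus \(L_{jk}\equiv0\) for all \(j\in J\), \(k\in K\), a contradiction.
\end{proof}

\section{Main Results}

We begin with the polynomials \(R_n\) defined in (\ref{R}).

\begin{theorem}[Asymptotics of Plancherel-Rotach type]\label{PR}
Let \(P_n\) be real stable polynomials and \(Q_n\in\LP\), and assume (\ref{conv}) with \((f,g)\) coupled. Suppose that (\ref{SE}) has a solution \((\xi,\zeta)\) for \(x=x_0\in\overline\HH^d\). This solution is unique if and only if \(\det(I-f'(\xi)g'(\zeta))\ne0\). In that case, for large \(n\) and \(x\) near \(x_0\), let \((\xi_n,\zeta_n)\) be the nearby solution of (\ref{SE}) with \(f_n,g_n\) in place of \(f,g\). Define \(\Psi_n(x)\) by (\ref{Psi}), the square root being the product of the principal square roots of the eigenvalues.
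\begin{enumerate}
\item[(a)] If \(x_0\in\RR^d\), then \(R_n(x)=2\Re\Psi_n(x)+O(|\Psi_n(x)|/n)\), uniformly for \(x\in\RR^d\) near \(x_0\).
\item[(b)] If \(x_0\notin\RR^d\), then \(R_n(x)=\Psi_n(x)(1+O(1/n))\), uniformly for \(x\in\overline\HH^d\) near \(x_0\).
\end{enumerate}
If the convergence in (\ref{conv}) has rate \(O(1/n)\), then in (\ref{Psi}) one may replace \(f_n',g_n'\) by \(f',g'\) and \((\xi_n,\zeta_n)\) by the solution of (\ref{SE}) at \(x\).
\end{theorem}

\begin{proof}
We have \(\Im f_j\le0\) and, by conjugation, \(\Im g_j\ge0\). Since a solution exists, \(f\) maps \(\HH^d\) into \(\HH_-^d\), and \(x_0+g\circ f\) maps \(\HH^d\) into itself. The criterion for uniqueness now follows from Theorem \ref{Vig}, and the implicit function theorem provides \((\xi_n,\zeta_n)\). Below we omit the index \(n\) on this point. It stays close to the original solution, so all constants can be chosen independent of \(n\) and \(x\).

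\emph{Step 1: the contour.} Put \(a=\Re\xi\), \(b=\Re\zeta\), \(\eta=\Im x\), and
\[\lambda_j=\sqrt{\Im\xi_j/|\Im\zeta_j|},\qquad h_j=\sqrt{\Im\xi_j\,|\Im\zeta_j|} .\]
For \(W=ih+w\) we have \(a+\lambda W=\xi+\lambda w\) and \(b+\overline W/\lambda=\zeta+\overline w/\lambda\). We claim that
\begin{equation}\label{Int}
\begin{gathered}
R_n(x)=\Big(\frac n\pi\Big)^d\int_{\CC^d}I_n(W)\,dW,\\
I_n(W)=P_n(a+\lambda W)\,Q_n(b+\overline W/\lambda)\,e^{-n(a+\lambda W-x)\cdot(b+\overline W/\lambda)},
\end{gathered}
\end{equation}
where \(dW\) is Lebesgue measure. This is a shifted form of Bargmann's integral \cite{B}. If \(P_n,Q_n\) are replaced by \(e^{u\cdot z},e^{v\cdot z}\), a Gaussian integration shows that both sides equal \(e^{u\cdot x+u\cdot v/n}\). Differentiating in \(u\) and \(v\) proves (\ref{Int}) for polynomials. For general \(Q_n\) we approximate by real stable polynomials. Note that
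\begin{equation}\label{bal}
\lambda_j^2\,\frac{|\Im f_{n,j}(\xi)|}{\Im\xi_j}=1,\qquad
\frac1{\lambda_j^2}\,\frac{\Im g_{n,j}(\zeta)}{|\Im\zeta_j|}=\frac{\Im\xi_j-\eta_j}{\Im\xi_j}\le1 .
\end{equation}
By (\ref{Sz}) at the point \(\overline\zeta\), the approximants are eventually bounded at \(\zeta+\overline w/\lambda\) by \(C_n\exp(\frac23n|w|^2)\). So dominated convergence gives (\ref{Int}).

\emph{Step 2: the saddle point.} Let \(\Lambda=\diag(\lambda)\), \(A=\Lambda f_n'(\xi)\Lambda\) and \(B=\Lambda^{-1}g_n'(\zeta)\Lambda^{-1}\). By the saddle point equations,
\[\frac1n\log\frac{I_n(ih+w)}{I_n(ih)}=q_2(w)+q_3(w)+O(|w|^4),\qquad q_2(w)=-|w|^2+\tfrac12w^TAw+\tfrac12\overline w^TB\overline w,\]
where \(q_3\) is a cubic form in \((w,\overline w)\) with bounded coefficients. The norm of a complex symmetric matrix \(A\) is \(\max_{|w|=1}|w^TAw|\). So (\ref{Hess}) and (\ref{bal}) give \(\|A\|,\|B\|\le1\). Hence \(\Re q_2(w)\le0\), and equality forces \(Aw=\overline w\) and \(B\overline w=w\), so that \(AB\overline w=\overline w\). Since \(AB\) is similar to \(f_n'g_n'\), the determinant of \(I-AB\) is bounded away from zero. By compactness, \(\Re q_2\) is uniformly negative definite. Thus, for a small fixed \(\epsilon>0\),
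\begin{equation}\label{loc}
\Phi_n(W):=\frac1n\log\Big|\frac{I_n(W)}{I_n(ih)}\Big|\le-c|W-ih|^2\qquad\text{for }|W-ih|\le\epsilon .
\end{equation}
On this ball, which we take inside \(\HH^d\),
\[I_n(ih+w)/I_n(ih)=e^{nq_2}(1+nq_3)+O\big((n|w|^4+n^2|w|^6)e^{-cn|w|^2}\big),\]
and the odd term integrates to zero. Moreover,
\[\Big(\frac n\pi\Big)^d\int_{\CC^d}e^{nq_2(w)}dw=\det(I-AB)^{-1/2}.\]
The branch is found by continuation along \((\tau A,\tau B)\), \(0\le\tau\le1\), and it is the stated one because \(\|AB\|\le1\). So the ball contributes \(\Psi_n(x)(1+O(1/n))\) to (\ref{Int}).

\emph{Step 3: the global estimate.} As \(Q_n\) is real, there is an affine function \(\ell\) with
\begin{equation}\label{Phi}
\Phi_n(W)=\tfrac1n\log|P_n(a+\lambda W)|+\tfrac1n\log|Q_n(b+W/\lambda)|-|W|^2+\ell(\Re W)+\sum_j\frac{\eta_j}{\lambda_j}\Im W_j .
\end{equation}
By Theorem \ref{Conc}, no term decreases when \(W\) is replaced by \(W^\uparrow\). On \(\overline\HH^d\) use the coordinates \(X=(u,t)=(\Re W_j,|W_j|^2)_j\). Real translations and positive dilations of \(W_j\) act affinely on them, and \(\Im W_j=(t_j-u_j^2)^{1/2}\) is concave. So \(\Phi_n\) is concave in \(X\) by Theorem \ref{Conc}. It vanishes at the point \(X_0\) corresponding to \(ih\), and by (\ref{loc}) it is at most a negative constant on a small sphere around \(X_0\). Outside this sphere, concavity gives \(\Phi_n\le-c|X-X_0|\). With a new \(c>0\) we conclude that
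\[\Phi_n(W)\le-c(1+|W|^2)\qquad\text{whenever }|W^\uparrow-ih|\ge\epsilon .\]
These points contribute \(O(e^{-cn}|\Psi_n(x)|)\).

\emph{Step 4: the reflected balls.} It remains to consider the balls of radius \(\epsilon\) around \((ih)^K\) for \(K\ne\emptyset\). If \(K\) is a proper subset, then, by the coupling, \(\partial_kf_j\not\equiv0\) or \(\partial_kg_j\not\equiv0\) for some \(j\notin K\), \(k\in K\). Lemma \ref{Refl}, applied to \(P_n\) or to \(Q_n\), gives \(\Phi_n(W)\le\Phi_n(W^\uparrow)-c\le-c\) on the ball. Now let \(K=\{1,\ldots,d\}\). In case (b) some \(\eta_j\) is bounded below, and the last term in (\ref{Phi}) gives the same estimate. In case (a) we have \(I_n(\overline W)=\overline{I_n(W)}\), so this ball contributes the conjugate of the term in Step 2. This proves (a) and (b).

If the rate in (\ref{conv}) is \(O(1/n)\), the two saddle points differ by \(O(1/n)\). The logarithm of the numerator in (\ref{Psi}) is stationary at \((\xi_n,\zeta_n)\) and has second derivatives \(O(n)\). So numerator and denominator both change by a factor \(1+O(1/n)\).
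\end{proof}

\begin{remark}
Neither the coupling nor the uniqueness can be dropped. Without coupling, \(R_n\) may be a product of Hermite polynomials in separate variables, and then \(2^d\) saddle points contribute. For \(P_n=(z_1z_2)^n\), \(Q_n=e^{-nz_1z_2}\) and \(x=0\), the solutions fill the curve \(\xi_1\xi_2=-1\). The numerator of (\ref{Psi}) is then \((-1)^ne^{-n}\), while \(R_n(0)=(-1)^nn!/n^n\) is larger by a factor of order \(\sqrt n\).
\end{remark}

For the coefficients of large powers, uniqueness is automatic, and we can also describe what happens when there is no solution in \(\HH^d\).

\begin{theorem}[Coefficients of large powers]\label{Pow}
Let \(p\) be an indecomposable real stable polynomial, and let \(\alpha\in\mathbb Q^d\) lie in the interior (in \(\RR^d\)) of its Newton polytope. Let \(c_n\) be the coefficient of \(z^{n\alpha}\) in \(p^n\), where \(n\to\infty\) with \(n\alpha\in\mathbb Z^d\). Consider the equations
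\begin{equation}\label{CE}
z_j\,\partial_j\log p(z)=\alpha_j,\qquad j=1,\ldots,d.
\end{equation}
\begin{enumerate}
\item[(a)] If (\ref{CE}) has a solution \(\omega\in\HH^d\), then it has no other in \(\HH^d\), the matrix \(\Theta=\big((z_j\partial_j)(z_k\partial_k)\log p\big)(\omega)\) is invertible, and
\[c_n=\frac2{(2\pi n)^{d/2}}\,\Re\Big[\frac{p(\omega)^n\omega^{-n\alpha}}{\sqrt{\det\Theta}}\big(1+O(1/n)\big)\Big].\]
Here the error term is complex, and \(\sqrt{\det\Theta}\) is \(\sqrt{\alpha_1\cdots\alpha_d}\) times the product of the principal roots of the eigenvalues of \(\diag(\alpha)^{-1}\Theta\).
\item[(b)] Otherwise, let \(s\) minimize \(M_p(s)-\alpha\cdot s\). Then \(|p|\) has exactly one maximizer \(\omega\) on \(\mathbb T_s\). It is a real solution of (\ref{CE}), and for some \(C>0\) and \(m\in\{2,3,4\}\),
\[c_n=C\,n^{-\frac{d-1}2-\frac1m}\,p(\omega)^n\omega^{-n\alpha}\,(1+o(1)).\]
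\end{enumerate}
\end{theorem}

\begin{proof}
Cauchy's estimate gives \(M_p(s)\ge\kappa\cdot s-O(1)\) for every vertex \(\kappa\) of the Newton polytope. As \(\alpha\) is interior, the minimizers of \(M_p(s)-\alpha\cdot s\) form a nonempty compact set. Also, all \(\alpha_j>0\).

(a) The solutions in \(\HH^d\) are the fixed points of the self-map \(z\mapsto(\alpha_j/L_j(z))_j\) of \(\HH^d\). By Lemma \ref{Tor} each lies on a torus with \(\nabla M_p(s)=\alpha\), so they form a bounded set. Suppose there is more than one. Theorem \ref{Vig} gives a retraction \(\varrho\) onto this set and a tangent vector \(v\ne0\) at \(\omega\). Normalize \(v\) so that \(\max_k|v_k|/\Im\omega_k=1\), with the maximum attained at \(k=j\). There is a holomorphic map \(\psi:\HH\to\HH^d\) with \(\psi(i)=\omega\) and \(\psi'(i)=v\). Since \((\varrho_j\circ\psi)'(i)=v_j\), the Schwarz-Pick lemma shows that \(\varrho_j\circ\psi\) is an automorphism of \(\HH\). This contradicts boundedness. Note that this argument does not use the rationality of \(\alpha\).

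Now apply Theorem \ref{PR} with \(P_n=p^n\), \(Q_n=z^{n\alpha}\), \(x=0\) and \((\xi,\zeta)=(\omega,\alpha/\omega)\). We have \(R_n(0)=c_n\prod_j(n\alpha_j)!\,n^{-n\alpha_j}\), and \(I-f'g'\) is similar to \(\diag(\alpha)^{-1}\Theta\). Stirling's formula gives the claim.

(b) By Lemma \ref{Tor} every maximizer on \(\mathbb T_s\) solves (\ref{CE}). A maximizer in \(\overline\HH^d\) has a real coordinate by assumption, so it is real by Lemma \ref{Hopf}(b). Passing from \(w\) to \(w^\uparrow\), we see that all maximizers are real. If there were two, their midpoint in the coordinates \((u,t)\) would be a non-real maximizer. So there is just one, \(\omega\).

Put \(\phi(\sigma)=\log\big(p(\omega e^\sigma)/p(\omega)\big)-\alpha\cdot\sigma\). By Cauchy's formula,
\[c_n=\frac{p(\omega)^n\omega^{-n\alpha}}{(2\pi)^d}\int_{[-\pi,\pi]^d}e^{n\phi(i\theta)}d\theta ,\]
and \(\Re\phi(i\theta)<0\) for \(\theta\ne0\). Up to an exponentially small error, only a neighborhood of \(0\) matters. The Hessian \(\Theta\) of \(\phi\) at \(0\) is real and positive semidefinite. If it is invertible, Laplace's method gives the claim with \(m=2\).

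Let \(\Theta\) be singular. The matrix \((\Theta_{jk}/(\omega_j\omega_k))\) has the off-diagonal entries \(L_{jk}(\omega)\le0\) and is irreducible, by Lemma \ref{Hopf}(a). By the Perron-Frobenius theorem, \(\ker\Theta\) is spanned by one vector \(v\), with \(\omega_jv_j>0\) for all \(j\). In particular, the Hessian with respect to \(\sigma_2,\ldots,\sigma_d\) is positive definite. So the equations \(\partial_2\phi=\cdots=\partial_d\phi=0\) define a holomorphic curve \(\sigma(\tau)=\tau v/v_1+O(\tau^2)\) with \(\sigma_1(\tau)=\tau\). The function \(H(\tau)=\phi(\sigma(\tau))=O(\tau^3)\) has real Taylor coefficients. Fix a small \(\epsilon\) and then a much smaller \(\delta\). Uniformly for \(|\tau|\le2\delta\),
\begin{equation}\label{inner}
J_n(\tau):=\int_{[-\epsilon,\epsilon]^{d-1}}e^{n\phi(\tau,i\theta_2,\ldots,i\theta_d)}d\theta_2\cdots d\theta_d=n^{-\frac{d-1}2}e^{nH(\tau)}\big(a(\tau)+O(1/n)\big),
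\end{equation}
where \(a\) is holomorphic and \(a(0)>0\). To see this, translate the cube so that it is centered at the nondegenerate critical point and apply Laplace's method. The side faces swept out contribute \(O(e^{-cn\epsilon^2})\), which is negligible because \(H=O(\delta^3)\). For real \(\theta\) with \(0<|\theta|\le\delta\), the integral \(J_n(i\theta)\) is exponentially small, so \(\Re H(i\theta)<0\). In particular, \(H(\tau)=\gamma\tau^m+\cdots\) with real \(\gamma\ne0\) and \(m\ge3\).

We show that \(m\le4\). For small real \(\beta\), each small root \(\tau\) of \(H'(\tau)=\beta\) gives a solution \(z=\omega e^{\sigma(\tau)}\) of (\ref{CE}) with \(\alpha_1\) replaced by \(\alpha_1+\beta\). It satisfies
\[\Im z_j=(\omega_jv_j/v_1)\Im\tau+O(|\tau|^2).\]
If \(m\ge5\) and \(\beta/\gamma<0\), there are four roots with arguments close to \(\pm\pi/(m-1)\) and \(\pm3\pi/(m-1)\). Two of them give distinct solutions in \(\HH^d\), contradicting the uniqueness proved in (a).

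It remains to evaluate \(\frac1i\int_{-i\delta}^{i\delta}J_n(\tau)d\tau\). If \(m=4\), then \(\gamma<0\), and the substitution \(\tau=in^{-1/4}\theta\) in (\ref{inner}) gives the claim. If \(m=3\), choose a local coordinate \(\tilde\tau\), real for real \(\tau\), with \(H=\tilde\tau^3/3\). The endpoints become conjugate points with arguments near \(\pm\pi/2\) at which \(\Re\tilde\tau^3<0\). So they lie in the sectors \(\pi/6<|\arg\tilde\tau|<\pi/2\). As \(J_n\) is holomorphic, we may integrate along the two segments joining them to \(0\). Scaling by \(n^{-1/3}\) gives a positive multiple of \(\mathrm{Ai}(0)\,n^{-(d-1)/2-1/3}(1+o(1))\), and \(\mathrm{Ai}(0)>0\).
\end{proof}

\begin{remark}
Both degenerate cases occur already for \(d=1\), with \(\omega=1\). We have \(m=3\) for \(p=(1+z)^8(2z-1)\), \(\alpha=6\), and \(m=4\) for \(p=(1+z)^{16}(2z-1)(z-2)\), \(\alpha=9\). The theorem says that more variables produce nothing worse.
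\end{remark}

We now turn to random matrices. Fix \(r\ge1\) and disjoint nonempty finite sets \(\cA_0,\ldots,\cA_r\). For each \(l\) let an index set, called layer \(l\), be divided into classes \(a\in\cA_l\) of sizes \(n_a=n\alpha_a+\nu_a\). Here \(\alpha_a>0\) is fixed, \(\nu_a=\nu_a(n)\) is bounded, and layer \(0\) has exactly \(n\) elements. Let \(X_l\) have its rows indexed by layer \(l\) and its columns by layer \(l-1\). All entries of \(X_1,\ldots,X_r\) are independent and centered. An entry with row in class \(b\) and column in class \(a\) has variance \(\sigma_{ba}/n\), with fixed \(\sigma_{ba}>0\). We put
\[Y=X_r\cdots X_1,\qquad\chi_n(x)=\mathbb E\det(x-Y^*Y).\]
Introduce a variable \(z_a^+\) for each \(a\notin\cA_r\) and a variable \(z_a^-\) for each \(a\notin\cA_0\), and let \(d\) be their number. Define
\[p_a(z)=\begin{cases}z_a^+,&a\in\cA_0,\\1-z_a^+z_a^-,&a\in\cA_1\cup\cdots\cup\cA_{r-1},\\1+z_a^-,&a\in\cA_r,\end{cases}\qquad
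q(z)=-\sum_{l=1}^r\sum_{b\in\cA_l,\,a\in\cA_{l-1}}\sigma_{ba}z_b^-z_a^+ .\]
Let \(f=\nabla\sum_a\alpha_a\log p_a\) and \(g=\nabla q\), and let \(\mathbf e\) be the indicator vector of the variables \(z_a^+\), \(a\in\cA_0\). For a scalar \(x\) consider the algebraic system
\begin{equation}\label{Dy}
\zeta=f(\xi),\qquad\xi=x\mathbf e+g(\zeta).
\end{equation}
Given a solution in \(\HH^d\times\HH_-^d\), put \(D=\det(I-f'(\xi)g'(\zeta))\) and, when \(D\neq0\),
\[S(x)=\sum_a\alpha_a\log p_a(\xi)-q(\zeta),\qquad \Omega_n(x)=D^{-1/2}\prod_ap_a(\xi)^{\nu_a},\]
with principal logarithms and powers, and with the root chosen as in Theorem \ref{PR}.

\begin{theorem}[Products with block variance profiles]\label{Prod}
In this setting, (\ref{Dy}) has a unique solution in \(\HH^d\times\HH^d_-\) depending holomorphically on \(x\in\HH\). The zeros of \(\chi_n\) are real, and their normalized counting measures converge weakly to the compactly supported probability measure \(\mu\) with Stieltjes transform \(G(x)=\mathbf e\cdot\zeta(x)\). This measure has no atom other than possibly \(0\).

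There is a finite set \(E\) such that \(\mathcal O=\operatorname{supp}\mu\setminus E\) is open, and the solution extends analytically to \(\mathcal O\) with values in \(\HH^d\times\HH_-^d\) and \(D\ne0\). On \(\mathcal O\) the distribution function of \(\mu\) is \(V(x)=1-\frac1\pi\Im S(x)\). Uniformly on compact subsets of \(\mathcal O\),
\[\chi_n(x)=2|\Omega_n(x)|\,e^{n\Re S(x)}\Big\{\cos\big(\pi n(1-V(x))+\arg\Omega_n(x)\big)+O(1/n)\Big\}.\]
\end{theorem}

\begin{proof}
\emph{Step 1: \(\chi_n(x)=R_n(x\mathbf e)\) for \(P_n=\prod_ap_a^{n_a}\) and \(Q_n=e^{nq}\).} Distinct squarefree monomials in the entries are orthogonal. So the Cauchy-Binet formula gives \(\chi_n(x)=\sum_k(-1)^kw_kx^{n-k}\), where \(w_k\) is the total weight of all sets of \(k\) vertex-disjoint paths running through the layers \(0,1,\ldots,r\). The weight of such a set is the product of the variances along its edges.

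On the other hand, give each of the \(n_a\) copies of \(p_a\) its own variables. This yields a multiaffine stable polynomial, on which \(Q_n(\partial/n)\) acts as \(\prod(1-n^{-1}\sigma_{ba}\partial_i^-\partial_j^+)\), with one factor for each entry \((i,j)\). Expand this product and evaluate at \(x\mathbf e\). A set of edges survives if and only if it uses each variable at most once, and uses both or neither of the two variables of each inner vertex. These are the above systems of paths, and the sign is \((-1)^{rk+(r-1)k}=(-1)^k\). This proves the identity. It also shows that \(\chi_n\) has real zeros, since the operators preserve stability. Clearly (\ref{conv}) holds with rate \(O(1/n)\), and \((f,g)\) is coupled.

\emph{Step 2: the solution.} The map \(T_x(\zeta)=f(x\mathbf e+g(\zeta))\) is rational in \(\zeta\) and \(1/x\). At \(x=\infty\) it has the fixed point \(\zeta^\infty\) given by \(\zeta_a^+=0\) for all \(a\), by \(\zeta_a^-=\alpha_a\) on \(\cA_r\), and by \(\zeta_a^-=\alpha_a\sum_b\sigma_{ba}\zeta_b^-\) on the inner layers. There all \(\xi_a^-=0\). List the variables \(\zeta^+\) by increasing layer and then the variables \(\zeta^-\) by decreasing layer. In this order \(T_\infty'(\zeta^\infty)\) is strictly triangular. So for large \(|x|\) the map \(T_x\) is a contraction near \(\zeta^\infty\) in a suitable norm. The iterates \(T_x^k(\zeta^\infty)\) converge to a solution which is real and analytic at infinity, and \(D\to1\) as \(x\to\infty\).

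By induction, each coordinate of each iterate is a real rational function of \(x\), holomorphic with nonpositive imaginary part on \(\HH\), and each iterate equals \(\zeta^\infty\) at infinity. Indeed, the corresponding \(\xi\) lies in \(\overline\HH^d\), so we only have to check that \(p_a(\xi)\ne0\) for \(x\in\HH\). This is clear for \(a\in\cA_0\). For other \(a\), a zero would make \(\xi_a^-\) real at that point, hence constant, hence equal to its value \(0\) at infinity, and then \(p_a(\xi)=1\). By the theorems of Montel and Vitali the iterates converge on all of \(\HH\). The same argument shows that \(p_a(\xi)\ne0\) for the limit, so it solves (\ref{Dy}).

We claim that a solution with \(x\in\overline\HH\), \(\xi\in\overline\HH^d\), all \(p_a(\xi)\ne0\) and \(\Im G<0\) lies in \(\HH^d\times\HH_-^d\). On the inner layers,
\begin{equation}\label{Ward}
\Im\zeta_a^\pm=-\alpha_a\frac{\Im\xi_a^\mp+|\xi_a^\mp|^2\,\Im\xi_a^\pm}{|p_a(\xi)|^2}.
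\end{equation}
As all \(\sigma_{ba}>0\), the inequality \(\Im G<0\) gives \(\Im\xi_b^->0\) on layer \(1\), then \(\Im\zeta_b^+<0\) there, and so on up to layer \(r\). There \(\zeta_b^-=\alpha_b/(1+\xi_b^-)\in\HH_-\). Going back through the layers gives \(\Im\xi_a^+>0\) and \(\Im\zeta_a^-<0\), and finally \(\zeta_a^+=\alpha_a/\xi_a^+\in\HH_-\) on layer \(0\). This proves the claim.

Since \(G(x)\sim1/x\) at infinity, \(G\) maps \(\HH\) to \(\HH_-\) and is the Stieltjes transform of a compactly supported probability measure \(\mu\). By the claim, our solution lies in \(\HH^d\times\HH_-^d\) for \(x\in\HH\). It is unique for large \(|x|\) by Theorem \ref{PR}, and hence unique as a holomorphic function.

Suppose that \(\mu\) has an atom at \(x_0\), and let \(x\to x_0\) vertically. Then \(\Im G\to-\infty\), so \(\Im\xi_b^-\to\infty\) for all \(b\in\cA_1\). From (\ref{Dy}) we get \(|\zeta_b^-|\le\alpha_b/\Im\xi_b^-\to0\), and thus \(\xi_a^+\to x_0\) for \(a\in\cA_0\). As \(G=\sum_{a\in\cA_0}\alpha_a/\xi_a^+\) is unbounded, \(x_0=0\).

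\emph{Step 3: asymptotics.} Since \((\xi-x\mathbf e)\cdot\zeta=2q(\zeta)\), the function \(S\) is the value of \(\sum_a\alpha_a\log p_a(\xi)+q(\zeta)-(\xi-x\mathbf e)\cdot\zeta\) at its stationary point. It is holomorphic on \(\HH\) with \(S'=G\), and the main term in Theorem \ref{PR} is \(\Omega_ne^{nS}\). Part (b) of that theorem, on a small disc in \(\HH\) where \(D\ne0\), gives \(\chi_n'/(n\chi_n)\to G\) there. This implies the weak convergence of the zero counting measures. As \(S(x)-\log x\to0\) at infinity, we have \(S(x)=\int\log(x-t)\,d\mu(t)\).

The solution has a nonzero Jacobian near infinity, so it is an algebraic function of \(x\). Hence, outside a finite set \(E\), it extends analytically to the real axis with \(D\ne0\) and all \(p_a(\xi)\ne0\). On each component of \(\RR\setminus E\) the density \(-\frac1\pi\Im G\) is algebraic, so it vanishes identically or at finitely many points. We add the latter points to \(E\). Then \(\mathcal O\) is the union of the components on which \(\Im G<0\). There \(\Im S(x)=\pi\mu((x,\infty))\), and the solution lies in \(\HH^d\times\HH_-^d\) by the claim in Step 2. Theorem \ref{PR}(a) completes the proof.
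\end{proof}

\begin{remark}
Take one class per layer and \(\alpha_a=\sigma_{ba}=1\), and put \(w=xG(x)\). Then (\ref{Dy}) gives \(p_a(\xi)=x/w\) on layer \(0\) and \(p_a(\xi)=1/w\) on the other layers. It reduces to \(w^{r+1}-xw+x=0\), and
\[S=\log x-(r+1)\log w+r(w-1).\]
Inserting the parameterization \(w=\frac{\sin(r+1)\varphi}{\sin r\varphi}e^{-i\varphi}\) from \cite{N}, we obtain
\[\Im S=(r+1)\varphi-r\,\frac{\sin(r+1)\varphi}{\sin r\varphi}\sin\varphi .\]
This is the phase found in \cite{N}, and \(V\) is the distribution function of the Fuss-Catalan law.
\end{remark}

Our last result involves no limit, and its constants are explicit in \(d\). For a polynomial \(F=\sum F_\kappa z^\kappa\) let
\[\cp_\kappa(F)=\inf_{s\in\RR^d}e^{M_F(s)-\kappa\cdot s},\qquad\cp_\kappa(0)=0,\]
be the best bound on \(|F_\kappa|\) that Cauchy's estimate provides. For nonnegative coefficients this is Gurvits' capacity, and his bound for the single coefficient \(F_\kappa\) is sharper than the one below. With signs, no bound for a single coefficient can hold, as \((z^2-1)^n\) shows.

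\begin{theorem}[Capacity without positivity]\label{Cap}
Let \(F\) be a stable polynomial with complex coefficients, and let \(\kappa_1,\ldots,\kappa_d\) be positive integers. Then
\[\frac{\cp_\kappa(F)}{\prod_j27\kappa_j}\le\inf_{\rho\in(0,\infty)^d}\ \max_{\varepsilon\in\{-1,0,1\}^d}|F_{\kappa+\varepsilon}|\,\rho^\varepsilon\le\cp_\kappa(F).\]
\end{theorem}

\begin{proof}
The upper bound is Cauchy's estimate. For the lower bound assume \(\cp_\kappa(F)>0\). We write \(\mathbf 1=(1,\ldots,1)\), \(e_j\) for the unit vectors, and \(0^0=1\).

\emph{Step 1: reduction to \(\kappa=\mathbf 1\).} Let \(k=\kappa_j\ge2\), fix \(s\), and put \(\beta=\partial_jM_F(s)\). Optimizing (\ref{up}) over \(h_j\) shows that \(\beta>0\) and
\[\cp_\kappa(F)\le e^{M_F(s)-\kappa\cdot s}(\beta/k)^{k/2}e^{(k-\beta)/2}.\]
At a maximizer \(\omega\) on \(\mathbb T_s\) we have \(|\omega_j\partial_jF(\omega)|=\beta e^{M_F(s)}\) by Lemma \ref{Tor}. The function \(\beta^{1-k/2}e^{\beta/2}\) is smallest at \(\beta=k-2\). Therefore
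\[\cp_{\kappa-e_j}(\partial_jF)\ge\frac{k^{k/2}}{e\,(k-2)^{(k-2)/2}}\cp_\kappa(F).\]
The product of these factors over \(2,\ldots,k\) is \(e^{1-k}k^{k/2}(k-1)^{(k-1)/2}\). This is at least \(k!/(k\sqrt e)\), because \(k!\le e^{1-k}k^{k+1/2}\) and \((k-1)^{k-1}\ge k^{k-1}/e\). So \(G=\partial^{\kappa-\mathbf 1}F\) satisfies
\begin{equation}\label{red}
\cp_{\mathbf 1}(G)\ge\cp_\kappa(F)\prod_j\frac{\kappa_j!}{\kappa_j\sqrt e}.
\end{equation}

\emph{Step 2: one variable.} Let \(p=\sum p_kz^k\) be stable and \(\tau>0\). We claim that
\begin{equation}\label{one}
\tau^{-1}|(1+i\tau\partial)^2p(0)|\ge\sqrt2\,e^{-3/2}\cp_1(p).
\end{equation}
Put \(\Delta^2=|p_1|^2+2|p_0p_2|\). We first show \(\cp_1(p)\le e^{3/2}\Delta\), following Sz\'asz. This is clear if \(p_0=0\) or \(p\) is constant. Otherwise \(p=p_0\prod(1+a_kz)\) with \(\Im a_k\le0\), so
\[\sum|a_k|^2\le\Big|\sum a_k\Big|^2-2\Re\sum_{k<l}a_ka_l\le\Delta^2/|p_0|^2 .\]
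Now use \(|1+az|\le\exp(\Re(az)+|az|^2/2)\) on the circle \(|z|=|p_0|/\Delta\).

For \(t\in\HH\) the operator \(1+t\partial\) preserves stability, since \(1+tL\ne0\) when \(\Im L\le0\). Hence \(J(t)=(1+t\partial)^2p(0)=p_0+2p_1t+2p_2t^2\) is stable or zero. If \(p_2\ne0\), its roots satisfy \(|i\tau-t_k|^2\ge\tau^2+|t_k|^2\), and so
\[|J(i\tau)|/\tau\ge2|p_2|(|t_1|+|t_2|)\ge\max\big(2|p_1|,2\sqrt{2|p_0p_2|}\big)\ge\sqrt2\,\Delta .\]
If \(p_2=0\), then \(|J(i\tau)|/\tau\ge2|p_1|\) directly. This proves (\ref{one}).

\emph{Step 3: removing the variables.} Write \(z=(z',z_d)\) and \(G=\sum G_k(z')z_d^k\). Put \(\tilde G(z')=\tau^{-1}(1+i\tau\partial_d)^2G(z',0)\), which is stable or zero. Fix \(s'\) and let \(\gamma=\inf_{s_d}e^{M_G(s',s_d)-s_d}\), which is positive. We claim that there is \(\omega'\in\mathbb T_{s'}\cap\overline\HH^{d-1}\) with \(\cp_1(G(\omega',\cdot))\ge\gamma\).

If the infimum is attained, take a maximizer \(\omega\in\overline\HH^d\) on the corresponding torus. Then \(\omega_dL_d(\omega)=1\) by Lemma \ref{Tor}. The same lemma, applied to \(G(\omega',\cdot)\), shows that \(|\omega_d|\) is an optimal radius for this polynomial, so its capacity is \(\gamma\). If the infimum is not attained, it is a limit as \(s_d\to-\infty\) or \(s_d\to\infty\). Then \(G_0=0\) or \(G\) has degree at most one in \(z_d\), respectively. In both cases \(\gamma=\max_{\mathbb T_{s'}}|G_1|\), and we take a maximizer of \(|G_1|\) in \(\overline\HH^{d-1}\).

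By the claim and (\ref{one}), \(\cp_{\mathbf 1}(\tilde G)\ge\sqrt2e^{-3/2}\cp_{\mathbf 1}(G)\). Given \(\rho\), we remove all variables in this way, with \(\tau_j=\rho_j/\kappa_j\). We obtain
\[(\sqrt2e^{-3/2})^d\cp_{\mathbf 1}(G)\le\Big|\prod_j\big(\tau_j^{-1}\partial_j^{\kappa_j-1}+2i\partial_j^{\kappa_j}-\tau_j\partial_j^{\kappa_j+1}\big)F(0)\Big|\le\max_\varepsilon|F_{\kappa+\varepsilon}|\rho^\varepsilon\prod_j(5\,\kappa_j!).\]
Together with (\ref{red}) and \(5e^2/\sqrt2<27\), this proves the theorem.
\end{proof}

\end{document}
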